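# Schulze's Rule is Hard to Manipulate under Every Efficient Local Tie-Breaker

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulze's rule is considered computationally vulnerable, because a coalition can decide in polynomial time whether it can make a candidate a co-winner, or the unique winner. We show that this conclusion changes once the rule has to choose among its tied winners. Call a tie-breaker *local* if it looks only at how the agents rank the tied candidates. We prove that for **every** polynomial-time local tie-breaker, deterministic or randomized, manipulation is NP-complete, even for a single unweighted manipulator. This covers priority orders, drawing lots, random ballots and runoffs. Weighted manipulation is NP-complete with eight candidates, and with four if the tie-breaker ignores the votes. We also prove hardness for ties broken by monotone scores, and for two lotteries that order equally strong defeats. Locality cannot simply be dropped: ordering equal defeats by a fixed numbering of the pairs keeps manipulation polynomial.

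## 1. Introduction

Since reasonable voting rules cannot rule out strategic voting, Bartholdi, Tovey and Trick [2] proposed using rules for which a useful strategic vote is hard to find. Such hardness is known for ranked pairs with one manipulator, and for maximin and Borda with two [3, 5, 15].

Schulze's rule [14], a widely used Condorcet method, is the prominent exception. Parkes and Xia [13] gave a polynomial algorithm for one manipulator. Gaspers, Kalinowski, Narodytska and Walsh [7] gave one for any number of unweighted manipulators, in both the co-winner and the unique winner model. They also showed that a coalition seeking a co-winner may as well vote identically; see also Menton and Singh [9]. Müller and Kosub [10] extended the unique winner algorithm to weighted coalitions.

As noted in [7], these two models break ties always for, or always against, the manipulators. An organization cannot adopt either, since it fixes its procedure before knowing who will manipulate for whom. Its procedure lies between the two models, and one might expect it to be just as easy to manipulate. We show that it is not.

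- For every polynomial-time local tie-breaker and every fixed $k\ge1$, manipulation by $k$ unweighted agents is NP-complete (Theorem 2). The instance specifies which agents manipulate. We do not assume anonymity, neutrality or monotonicity.
- For a priority order, the two cases solved in [7] are the only easy ones unless P = NP. The problem is polynomial when the preferred candidate has the highest or lowest priority, and NP-complete at the positions in between (Corollary 1).
- For every polynomial-time local tie-breaker, weighted manipulation is NP-complete with eight candidates. Four suffice if the tie-breaker ignores the votes (Corollary 3 and Theorem 1).
- Unweighted manipulation remains hard for some non-local tie-breakers: monotone scores computed from the whole profile, and two lotteries that order equal defeats (Theorems 3 and 4). There is, however, a non-local tie-breaker for which it is easy (Proposition 1).

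It is known that particular tie-breakers can create hardness. Obraztsova, Elkind and Hazon [12] constructed special polynomial-time tie-breakers that make otherwise easy rules hard. Obraztsova and Elkind [11] showed that maximizing expected utility is hard for maximin and Copeland under uniform tie-breaking. Aziz et al. [1] studied tie-breaking by a random vote. Our result differs in holding for all local tie-breakers at once, including a plain priority order. We borrow the use of disjoint paths from the maximin reduction of Xia et al. [15], and the use of Partition from Conitzer, Sandholm and Lang [4].

Our results concern the worst case, and one extra manipulator avoids the difficulty. Any co-winner can be made the unique winner by one more vote [14], so the algorithm of [7] finds the smallest successful coalition size to within one. Borda is in the same position: it is hard to manipulate exactly, and easy with one extra agent [16].

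## 2. Definitions

**Voting systems.** Candidates have names $1,\dots,m$. A *vote* is a strict total order of the candidates. A *profile* $P$ gives each of a list of numbered agents a vote and a positive integer weight. In the unweighted case all weights are 1. An agent *supports* the arc $(x,y)$ if she ranks $x\succ y$, and *opposes* it otherwise.

**Schulze's voting rule.** The weight $w(x,y)$ of an arc is the total weight of its supporters minus that of its opponents. The strength of a path is the smallest weight on it, and $S(x,y)$ is the largest strength of a path from $x$ to $y$. It suffices to consider simple paths. Candidate $x$ *dominates* $y$ if $S(x,y)>S(y,x)$. The winning set $W$ consists of the undominated candidates, and is never empty [14].

**Example 1.** Take candidates $c,d,e,x$ with $w(c,d)=w(d,e)=w(e,c)=34$ and $w(c,x)=0$. If $w(e,x)=44$ and $w(x,d)=30$, then $W=\{c,d,e\}$. If $w(e,x)=36$ and $w(x,d)=38$, then $e$ dominates $d$ and $W=\{c,e\}$. Candidate $c$ is a co-winner in both elections, but faces different rivals. ∎

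**Tie-breaking.** A *tie-breaker* assigns to each profile a lottery on $W$. It is *deterministic* if this lottery always selects a single candidate. It is *local* if it is computed from $m$, the set $W$, and the profile restricted to $W$. It is *vote-independent* if it is computed from $m$ and $W$ alone.

Priority orders and uniform lotteries are vote-independent. A chair's casting vote, a random ballot, and a runoff among the tied candidates are local. Unless stated otherwise, the probabilities of a local tie-breaker are rationals computable in polynomial time.

**Strategic behavior.** Fix a tie-breaker. An instance of *unweighted coalitional manipulation* (UCM) consists of the set $M$ of manipulating agents, the votes of the other agents, a candidate $c$ and a rational $\rho$. A *manipulation* is a choice of votes for $M$. The question is whether some manipulation elects $c$ with probability at least $\rho$. For deterministic tie-breakers we take $\rho=1$.

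*Weighted coalitional manipulation* (WCM) is the same problem with weights given in binary. For local tie-breakers both problems are in NP. We write $K$ for the total weight of $M$.

We specify elections by a list of *main arcs*, no two of them opposite. Each has an even *ceiling* $\overline w(x,y)>2K$. The next lemma is McGarvey's construction [8], in a form whose details we use later.

**Lemma 1.** *There are non-manipulators such that, under every manipulation:*

- *a main arc $(x,y)$ has weight $\overline w(x,y)-2o$, where $o$ is the total weight of the manipulators who oppose it;*
- *every other arc has weight at most $2K$.*

*Proof.* Fix any *reference vote* $\sigma$. Pair each manipulator with a non-manipulator of the same weight who casts the reverse of $\sigma$. These agents together contribute $-2o$ to an arc that $\sigma$ supports, and $2K-2o$ to an arc that $\sigma$ opposes.

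For a main arc $(x,y)$, let $R$ be any order of the other candidates. The pair of votes $x\succ y\succ R$ and $R^{\mathrm{rev}}\succ x\succ y$ adds 2 to $w(x,y)$ and cancels on all other pairs of candidates. Add $\overline w(x,y)/2$ such pairs if $\sigma$ supports $(x,y)$, and $\overline w(x,y)/2-K$ otherwise. In the weighted case, use one pair of that weight. ∎

## 3. Weighted Coalitional Manipulation

We start with a four-candidate reduction that shows the idea of the paper. The manipulators can easily put $c$ into a three-way tie, but it is hard to remove a rival from that tie. The next lemma says that, for a suitable choice of names, removing the rival always matters.

**Lemma 2.** *Suppose we are given a lottery $\alpha$ on three names, and a lottery on each pair of them. Then the names can be assigned to roles $c,d,e$ so that the lottery $\beta$ on $\{c,e\}$ satisfies $\beta(c)\ge\alpha(c)+1/6$. If all the lotteries are deterministic, then $\alpha(c)=0$ and $\beta(c)=1$.*

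*Proof.* Choose $d$ with $\alpha(d)\ge1/3$. When $d$ is removed, the other two names gain probability $\alpha(d)$ in total. Let $c$ be one that gains at least half of this. ∎

**Theorem 1.** *For every polynomial-time vote-independent tie-breaker, WCM is NP-complete with four candidates.*

*Proof.* We reduce from Partition: given positive integers with even sum, can they be split into two parts of equal sum? Multiply the integers by 4 and use them as the manipulators' weights. Then $K$ is a multiple of 8. Put $t=4K+2$ and apply Lemma 1 to the following main arcs.

| Arc | $(c,d)$ | $(d,e)$ | $(e,c)$ | $(e,x)$ | $(x,d)$ |
|---|---|---|---|---|---|
| Ceiling | $t$ | $t$ | $t+2K$ | $t+K+2$ | $t+K+4$ |

The main arcs always weigh more than $2K$ and form a strongly connected graph, so they determine all strengths. Write $A=w(e,x)$ and $B=w(x,d)$. Modulo 8 we have $A\equiv t+2$ and $B\equiv t+4$, so $A$, $B$ and $t$ are distinct. Each of $A$ and $B$ exceeds $t$ exactly when its arc is opposed by manipulators of total weight at most $K/2$.

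Suppose $c\in W$. Since
$$S(c,e)=\min\{w(c,d),w(d,e)\}\le t\le w(e,c)=S(e,c),$$
these three arcs all weigh $t$, and every manipulator ranks $c\succ d\succ e$. Moreover,
$$\min\{B,t\}=S(x,c)\le S(c,x)=\min\{A,t\}.$$
This leaves two cases.

1. Both $A$ and $B$ exceed $t$. Then $e$ dominates $x$ and $d$, and $W=\{c,e\}$.
2. $B<\min\{A,t\}$. Then each of $c,d,e$ dominates $x$, all strengths among them equal $t$, and $W=\{c,d,e\}$.

An agent who ranks $d\succ e$ opposes at least one of $(e,x)$ and $(x,d)$. In case 1, the opponents of these two arcs therefore split $M$ into two parts of weight $K/2$. Conversely, given such a split, the votes $c\succ d\succ e\succ x$ and $c\succ x\succ d\succ e$ produce case 1.

Name the candidates by Lemma 2 and put $\rho=\beta(c)$. Then $c$ can reach probability $\rho$ exactly when a partition exists. ∎

**Example 2.** Take two manipulators of weight 4 and the priority order $d,c,e,x$. If both vote $c\succ d\succ e\succ x$, the main arcs have the first set of weights in Example 1, and $d$ is elected. If one switches to $c\succ x\succ d\succ e$, they have the second set, and $c$ is elected. No pair of identical votes elects $c$. So the identical-votes theorem of [7] fails after tie-breaking. ∎

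## 4. Unweighted Coalitional Manipulation

We now come to our main result.

**Theorem 2.** *For every polynomial-time local tie-breaker and every fixed $k\ge1$, UCM with $k$ manipulators is NP-complete. It is NP-hard even to distinguish instances where $c$ can reach probability $\rho$ from instances where it cannot exceed $\rho-1/6$.*

The proof has two stages. First, we build an election in which only three candidates can win, and in which it is hard to remove $d$ from the winning set while keeping $c$. Second, we arrange the votes so that the tie-breaker cannot tell which of the three plays which role.

### 4.1 Stage 1. Building the election

Put $t=2K+2$. Only main arcs can then have weight $t$ or more. Call an arc *heavy* if its weight exceeds $t$.

The candidates are $c,d,e,p,q,d',e'$ and the members of a set $X$. We leave open for now a set of *test arcs*, no two of them opposite. Each test arc lies inside $X$, or leads from $e$ into $X$, or leads from $X$ to $d$. The main arcs are as follows.

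| Kind | Arcs | Ceiling |
|---|---|---|
| chain | $(c,p),(p,d),(d,q),(q,e)$ | $t$ |
| threat | $(e',c)$ | $t+2K$ |
| guard | $(e,e'),(e',p),(e',q),(d,d')$, and $(d',x)$ for all $x\in X$ | $3t$ |
| test | to be chosen | even, from $t+2$ to $2t$ |

Under every manipulation, chain arcs weigh at most $t$ and the threat weighs at least $t$. Guards weigh more than $2t$, and all other arcs weigh at most $2t$.

Call a manipulation *conforming* if the chain arcs and the threat all weigh exactly $t$. This means that every manipulator ranks
$$c\succ p\succ d\succ q\succ e\qquad\text{and}\qquad c\succ e'.$$
As the reference vote we take the conforming vote
$$\sigma=(c\succ p\succ d\succ q\succ e\succ e'\succ d'\succ X),$$
with $X$ in any order.

**Lemma 3.** *Under every manipulation the following hold.*

*(a) $W\subseteq\{c,d,e\}$.*

*(b) If the manipulation is not conforming, then $c\notin W$.*

*(c) If it is conforming, then $W=\{c,e\}$ when there is an $e$-$d$-path of heavy test arcs, and $W=\{c,d,e\}$ otherwise.*

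*Proof.* (a) Candidate $e$ reaches $e'$, $p$ and $q$ along guards. Candidate $d$ reaches $d'$ and all of $X$ along guards. No guard enters $d$ or $e$. Hence $e$ dominates the first group and $d$ dominates the second.

(b) The path $(e,e',c)$ gives $S(e,c)\ge w(e',c)\ge t$.

We claim that the chain is the only simple $c$-$e$-path of main arcs. Such a path must start with $c,p,d$ and end with $q,e$. It can enter $q$ only from $d$ or $e'$, and it can enter $e'$ only from $e$. This proves the claim. So $S(c,e)\le t$, with equality only if all chain arcs weigh $t$. Thus $e$ dominates $c$ unless the manipulation is conforming.

(c) The cycle $(c,p,d,q,e,e',c)$ has strength $t$. Using it and the guards, each of $c,d,e$ reaches every candidate with strength at least $t$. No heavy arc enters $c$ or $e$, so both are winners.

Suppose $y$ dominates $d$. Then there is a simple path of heavy arcs from $y$ to $d$. By the proof of (a), $y$ lies outside $D=\{d,d'\}\cup X$. The only heavy arcs entering $D$ are test arcs leaving $e$, and no heavy arc enters $e$. So $y=e$. All main arcs leaving a member of $X$ are test arcs, so the whole path consists of test arcs. Conversely, such a path gives $S(e,d)>t=S(d,e)$. ∎

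We now choose the test arcs. Fortune, Hopcroft and Wyllie [6] proved that the following problem is NP-complete.

**Two Disjoint Paths.** Given a digraph $H$ and distinct vertices $a_1,b_1,a_2,b_2$, are there an $a_1$-$b_1$-path and an $a_2$-$b_2$-path with no common vertex?

By deleting loops and subdividing every arc, we may assume that $H$ has no opposite arcs and that $b_1$ and $a_2$ are not adjacent. Let $X$ be the vertex set of $H$. There are two kinds of test arcs.

- The *ordinary* arcs are $(e,a_1)$, $(b_2,d)$ and the arcs of $H$. They have ceiling $t+2$, so each is heavy exactly when no manipulator opposes it.
- The *bridge* $(b_1,a_2)$ has ceiling $2t$, so it is always heavy.

**Lemma 4.** *If the disjoint paths exist, some conforming manipulation gives $W=\{c,e\}$. If they do not exist, every manipulation with $c\in W$ is conforming and gives $W=\{c,d,e\}$.*

*Proof.* Let $\pi_1$ and $\pi_2$ be disjoint paths, with $\pi_i$ leading from $a_i$ to $b_i$. Let every manipulator vote
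$$c\succ p\succ\pi_2\succ d\succ q\succ e\succ\pi_1\succ\text{the rest},$$
where each path is listed in its own order. This manipulation is conforming, and all arcs of the path $(e,\pi_1,\pi_2,d)$ are heavy. Lemma 3 gives $W=\{c,e\}$.

For the second statement, take a manipulation with $c\in W$ and $W\ne\{c,d,e\}$. By Lemma 3 it is conforming, and there is a simple $e$-$d$-path of heavy test arcs. Suppose this path avoids the bridge. Then every manipulator supports all its arcs and so ranks $e\succ d$, which a conforming manipulation does not allow. The path therefore has the form
$$(e,a_1,\dots,b_1,a_2,\dots,b_2,d).$$
Since it is simple, its two sections in $H$ are the required disjoint paths. ∎

### 4.2 Stage 2. Hiding the roles

*Proof of Theorem 2.* Build the election of Lemma 4 with $K=k$. It has polynomial size. The agents of Lemma 1 come in pairs of equal weight, and no main arc joins two of $c,d,e$. Hence, when the manipulators cast $\sigma$, the two votes in each pair rank $c,d,e$ in opposite orders.

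Extend every pair to a *block* of six agents of the same weight, by adding two pairs of mutually reversed votes. Choose these so that the block contains each of the six orders of $c,d,e$ exactly once. No arc weight changes.

We will give $c,d,e$ the names $1,2,3$ in some order. For any such naming, number the agents block by block. Within a block, number them lexicographically by their ranking of the names $1,2,3$. Let $Q$ be the resulting profile restricted to these three names. It has two properties.

- $Q$ is the same for all six namings. The naming affects which agents are the manipulators, but not how each numbered agent ranks $1,2,3$.
- $Q$ is the same for all conforming manipulations, since in each of them every manipulator ranks $c\succ d\succ e$.

Evaluate the tie-breaker on $Q$ and on its three restrictions to two names. Choose the naming by Lemma 2, and put $\rho=\beta(c)$.

If the disjoint paths exist, Lemma 4 gives a conforming manipulation with $W=\{c,e\}$. It elects $c$ with probability $\rho$. If they do not exist, every manipulation either excludes $c$ from $W$ or presents the tie-breaker with exactly $Q$. Then $c$ is elected with probability at most $\alpha(c)\le\rho-1/6$. ∎

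**Corollary 1.** *Suppose ties are broken by a priority order. UCM is polynomial when $c$ is first or last in this order. It is NP-complete, already for one manipulator, when $c$ has position $r(m)$, for any polynomial-time function $r$ with $1<r(m)<m$.*

*Proof.* The first and last positions give the co-winner and unique winner problems, which are solved in [7]. For any other position, apply Lemma 4 with $d$ first and $e$ last in the priority order. ∎

**Corollary 2.** *For every deterministic polynomial-time local tie-breaker, it is NP-complete to decide whether a given agent in an unweighted profile can obtain an outcome she prefers by misreporting her vote.*

*Proof.* Take the instance of Theorem 2 with $k=1$, and let $\sigma$ be the agent's true preference. This vote opposes $(b_2,d)$, so it gives $W=\{c,d,e\}$. By our choice of names, $d$ is elected. The agent prefers only $c$ and $p$ to $d$, and $p$ never wins. So she can gain exactly when she can elect $c$. ∎

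**Corollary 3.** *For every polynomial-time local tie-breaker, WCM is NP-complete with eight candidates.*

*Proof.* Let the manipulators' weights be a Partition instance with even sum $K$. Take $X=\{x\}$, with test arcs $(e,x)$ and $(x,d)$ of ceiling $t+K+2$. Each is heavy exactly when its opponents in $M$ weigh at most $K/2$.

A conforming vote opposes at least one of the two arcs, so making both heavy requires a partition. Given a partition, let one part cast $\sigma$, and let the other move $x$ to just above $d$. This makes both arcs heavy. Lemma 3 and Stage 2 now apply unchanged. ∎

**Ballots with ties and winning votes.** Many users of Schulze's rule allow equal rankings, and measure a defeat by the number $N(x,y)$ of its supporters. Theorem 2 holds for these variants too. Keep the non-manipulators' votes strict.

With margins, an indifferent manipulator lowers a main arc by 1 from its ceiling. With winning votes, use the equivalent measure $2N(x,y)-n$, where $n$ is the number of agents; an indifferent manipulator then lowers it by 2. In both cases main arcs keep a strict majority, and the weight bounds used in Lemma 3 are unchanged. A chain arc still weighs $t$ only if all manipulators strictly support it. An ordinary arc is still heavy only if none strictly opposes it. A heavy path that avoids the bridge would therefore give $e\succeq d$, contradicting $d\succ e$. So Lemma 4 and Stage 2 go through.

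## 5. Local vs Non-Local Tie-Breaking

A non-local tie-breaker also uses information about the losing candidates. We consider two natural kinds.

### 5.1 Ties broken by scores

A *monotone score* assigns to each candidate $x$ a number computable in polynomial time. The number depends only on $x$ and on the set of candidates that each agent ranks above $x$, and it does not increase when one of these sets grows. Positional scores such as plurality and Borda are examples, as are Copeland and maximin scores. The associated tie-breaker elects the member of $W$ with the highest score in the whole profile, and uses a priority order when scores are equal.

**Theorem 3.** *For every monotone score and every fixed $k\ge1$, UCM with $k$ manipulators is NP-complete under the associated tie-breaker.*

*Proof.* Start from the election of Lemma 4. Again $c,d,e$ will receive the names $1,2,3$ in an order chosen later. For each name $j$, add a candidate $h_j$, called a *head*, and a candidate $h'_j$. Extend the reference vote to
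$$h_c\succ\sigma\succ h'_1\succ h'_2\succ h'_3\succ h_e\succ h_d .$$
Apply Lemma 1, letting every order $R$ end with $h_1,h_2,h_3$. Then add two more groups of agents.

- For each $j$, add pairs as in Lemma 1 that contribute $5t$ to $(j,h_j)$, and $7t$ to each of $(h_j,h'_j)$ and $(h'_j,j)$. Fix these votes independently of the naming.
- The reference vote puts one head first and the other two last. For each of the five other ways to do this, add $k$ such votes together with their reverses.

Under every manipulation, $(j,h_j)$ weighs strictly between $4t$ and $6t$. The other two arcs of the triangle $(j,h_j,h'_j)$ weigh more than $6t$. All arcs outside these triangles weigh at most $3t$. So $h_j$ dominates $j$ and $h'_j$, and it has the same strengths as $j$ to and from every candidate outside its triangle.

No simple path of strength at least $t$ between old candidates visits a new one. The proof of Lemma 3 depends only on such paths. Hence Lemmas 3 and 4 hold with $h_c,h_d,h_e$ in place of $c,d,e$ in the winning sets.

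Suppose the manipulators cast the reference vote. With a suitable numbering of the agents, the set that each agent ranks above each head is then the same for all six namings. So the heads' scores do not depend on the naming. Choose the naming for which the tie-breaker ranks them in the order $h_d,h_c,h_e$, and make $h_c$ the preferred candidate.

If the disjoint paths exist, replace $\sigma$ by the vote of Lemma 4 and leave the heads in place. Their scores do not change and $W=\{h_c,h_e\}$, so $h_c$ is elected.

Otherwise, $h_c\in W$ implies $h_d\in W$. The reference vote has $h_c$ first and $h_d$ last, so no manipulation raises the score of $h_c$ or lowers that of $h_d$. Thus $h_c$ is never elected. ∎

### 5.2 Ties broken between arcs

One can also put arcs of equal weight into a strict order, and run Schulze's rule with each arc's rank in place of its weight. Every domination survives, so the new winners lie in $W$.

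The new winner is unique [14], and we recall why. Two winners $x$ and $y$ would have $S(x,y)=S(y,x)=s$, so strongest paths in both directions would share their weakest arc $(u,v)$. Both $x$ and $y$ can be reached from $v$ by arcs stronger than $s$. Since $x$ is undominated, it also reaches $v$ by such arcs. This gives $S(x,y)>s$, a contradiction.

We consider two lotteries.

- The *uniform arc lottery* orders arcs of equal weight by a uniformly random order of all arcs.
- The *ballot arc lottery* draws the agents in uniformly random order. Of two arcs with equal weight, it prefers the one supported by the first agent who supports exactly one of them. Arcs with the same supporters may be ordered in any way. This lottery is modeled on Schulze's proposal to rank links by random ballots [14].

**Theorem 4.** *For each of these two lotteries and every fixed $k\ge1$, UCM with $k$ manipulators is NP-hard.*

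*Proof.* Take $H$ as in Section 4.1. Form $H'$ by adding a vertex $v$ and the arcs $(b_1,v)$ and $(v,a_2)$. The disjoint paths exist exactly when a single vote can support both an $a_1$-$v$-path and a $v$-$b_2$-path in $H'$. Indeed, two such paths join into a simple path through $v$.

The candidates are $c,z,z'$ and the vertices of $H'$. With $t=2K+2$, the main arcs are as follows.

| Kind | Arcs | Ceiling |
|---|---|---|
| entry gates | $(c,a_1),(c,v)$ | $t$ |
| exit gates | $(v,z),(b_2,z)$ | $t$ |
| threat $\theta$ | $(z,c)$ | $t+2K$ |
| ordinary | the arcs of $H'$ | $t+2$ |
| guard | $(z,z')$, and $(z',x)$ for all $x$ in $H'$ | $3t$ |

Candidate $z$ dominates every other candidate except possibly $c$. The arc $\theta$ weighs at least $t$ and is the strongest arc entering $c$. So $c$ is elected exactly when there is a $c$-$z$-path all of whose arcs outrank $\theta$. A simple path of this kind consists of an entry gate, a path in $H'$, and an exit gate.

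Let $G_1=\{(c,a_1),(v,z)\}$ and $G_2=\{(c,v),(b_2,z)\}$. For $i=1,2$, add the following *special votes* to the non-manipulators, each together with its reverse:

- for every arc $f$ that is ordinary or a gate outside $G_i$, a vote that supports $G_i\cup\{\theta\}$ and opposes $f$;
- one final vote that supports $G_i$ and opposes $\theta$.

These votes exist. The arcs $G_i\cup\{\theta\}$ form the path $(v,z,c,a_1)$ or $(b_2,z,c,v)$, and no such $f$ leads from an earlier to a later vertex of that path. The added votes change no weights.

Call a manipulation *proper* if every manipulator supports all four gates and opposes $\theta$. These five arcs then weigh $t$. Let $E$ be the set of draws in which, under a proper manipulation, some entry gate and some exit gate outrank $\theta$. This set is the same for all proper manipulations. Put $\rho=\Pr[E]$.

For the uniform lottery, $\rho=1-\tfrac13-\tfrac13+\tfrac15=\tfrac8{15}$. For the ballot lottery, divide the agents into at most 32 classes according to which of the five arcs they support. Membership in $E$ depends only on the order in which the classes first appear. The probability of each such order is a product of at most 32 ratios of agent counts. So $\rho$ is computable in polynomial time.

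If the disjoint paths $\pi_1,\pi_2$ exist, let all manipulators vote
$$c\succ\pi_1\succ v\succ\pi_2\succ z\succ\text{the rest}.$$
This manipulation is proper, and heavy arcs connect each entry gate to each exit gate. So $c$ is elected with probability $\rho$.

Now suppose the disjoint paths do not exist, and consider any manipulation. A gate can outrank $\theta$ only if both weigh $t$, and then both have the same supporters as under a proper manipulation. So $c$ is elected only on draws in $E$. Moreover, $H'$ has no heavy $a_1$-$v$-path or no heavy $v$-$b_2$-path. Put $i=1$ in the first case and $i=2$ in the second.

With positive probability, the draw favors both gates of $G_i$ over $\theta$, and favors $\theta$ over the other gates and all ordinary arcs. This is clear for the uniform lottery. For the ballot lottery, it happens whenever the special votes for $G_i$ are drawn first, with the final one last among them.

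These draws lie in $E$. On them, a path that outranks $\theta$ would have to join the two gates of $G_i$ by heavy arcs of $H'$, which is impossible. Hence $c$ is elected with probability less than $\rho$. ∎

Without the randomness, the problem can be easy. Number the pairs $x<y$ from 1 to $\binom m2$. Let $\nu(x,y)$ be the number of the pair, and put $\nu(y,x)=-\nu(x,y)$.

**Proposition 1.** *If arcs of equal weight are ordered by $\nu$, then WCM is polynomial.*

*Proof.* Multiply all agents' weights by $8m^2$, and add pairs of non-manipulators that contribute $2\nu(x,y)$ to each arc. Under every manipulation, the new weights $8m^2w+2\nu$ are distinct, and they order the arcs first by $w$ and then by $\nu$. So $c$ is elected in the original election exactly when it is the unique Schulze winner of the new one. Müller and Kosub [10] showed that it can be decided in polynomial time whether a weighted coalition can make a given candidate the unique Schulze winner. ∎

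Unless P = NP, Theorem 2 therefore does not extend to all tie-breakers.

## 6. Conclusions

We have shown that the polynomial algorithms for manipulating Schulze's rule depend on how ties are treated. With any polynomial-time tie-breaker that looks only at the tied candidates, manipulation is NP-complete for one unweighted agent, and for weighted coalitions with eight candidates. Three-way ties are enough to cause this. Hardness for one agent persists under monotone scores and under two random orderings of equal defeats, while a fixed numbering of the pairs makes the problem easy.

These results do not show that typical elections are hard to manipulate, and they offer no protection against a coalition with a vote to spare. They do show that, by the worst-case standard applied to other voting rules, Schulze's rule with the usual tie-breakers resists manipulation.
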